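# A sharp recovery bound for Joint Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the restricted isometry threshold of Joint Basis Pursuit (JBP), the convex program of Tošić and Drewes for signals that share a support of size $k$ in different dictionaries. Their error bound contains a term that depends on the imbalance $\gamma$ between paired coefficients and persists without noise. We remove this term under a weaker hypothesis. For every $t>(1+\sqrt3)/2$, two-modality JBP is exact without noise, and stable with noise, whenever $\delta_{tk}<(2t-1)/(2t+1)$. In particular, $\delta_{2k}<3/5$ suffices. The condition is sharp: for every even $k$, unique recovery can fail at equality. Between this threshold and $\sqrt{(t-1)/t}$, the worst-case relative error is of order exactly $\gamma$. We also find the sharp threshold for any number of modalities.

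## I. Introduction

A sensor that records both intensity and depth gives two views of one scene. The same objects generate both signals, but an object may have a different shape and a very different contrast in each. Tošić and Drewes [1] model such data with two dictionaries and two coefficient vectors of common support. They infer the coefficients by JBP, which minimizes the sum, over pairs of coefficients, of the larger magnitude in the pair.

Guarantees for such programs are usually stated through the restricted isometry property (RIP) [2]. For a single $k$-sparse signal, the sharp condition for basis pursuit is $\delta_{tk}<\sqrt{(t-1)/t}$ when $t\ge4/3$ [3]. The same condition is sharp for the Euclidean group norm [4]. To our knowledge, no sharp condition has been established for JBP.

This paper supplies that condition, with an explicit error bound. Whenever the bound of [1] applies, ours applies too, and it is no larger than the bound of [1] in its most favorable case $\gamma=0$. The main new tool is an estimate for a null vector on a *part* of the support.

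Section II describes what the existing analysis leaves open, and Section III fixes the model. Section IV states the recovery bound. Section V shows that its condition is sharp and describes the error beyond the threshold. Prior art is discussed in Section VI, and numerical values are compared in Section VII. The longer proofs are in the Appendix.

## II. Why isn't the existing bound enough?

Let $X^0$ be the two-column matrix of true coefficients, with $k$ nonzero rows, and let $X^*$ be the JBP solution. Suppose both signals have norm $f_0$ and noise level $\eta f_0$. Theorem 1 of [1] states that

$$
\|X^*-X^0\|_F^2\le\Big[\frac kM\big(C+\gamma\sqrt k\big)^2+C^2\Big]f_0^2,
\qquad
C=\frac{4\eta\sqrt M+\gamma k\sqrt{1+\delta_M}}{\sqrt{M(1-\delta_{M+k})}-\sqrt{k(1+\delta_M)}},
\tag{1}
$$

provided the denominator is positive. Here $\gamma=0$ only if the two coefficients in every row have equal magnitude. For $M$ proportional to $k$, the bound allows an error of order $\gamma\sqrt k f_0$ even without noise. It therefore never certifies exact recovery of the unbalanced pairs for which JBP was designed.

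One might hope that JBP inherits the condition $\delta_{2k}<1/\sqrt2$ of basis pursuit. A small example shows that it does not. Let

$$
h^1=(3,1,1,1,1,1,1,1)^{\mathsf T},\qquad h^2=(1,3,1,1,1,1,1,1)^{\mathsf T},
$$

and take the dictionaries $\Phi^\ell=\sqrt{8/5}\,\big(I-h^\ell(h^\ell)^{\mathsf T}/16\big)$. The four largest entries of $h^\ell$ carry $3/4$ of its energy, so $\delta_4=3/5$. Split $[h^1\ h^2]$ into its first two rows and the rest. The first part and the negative of the second produce the same data, and both have JBP cost $6$.

The two modalities peak on different parts of the support, while their common tail is paid for only once. We will show that this is the worst case.

## III. Joint sparse model

We allow $L\ge1$ modalities, with real dictionaries $\Phi^1,\dots,\Phi^L$ of $N$ columns each. Intensity and depth correspond to $L=2$. The coefficients form a matrix $X\in\mathbb R^{N\times L}$ with columns $x^\ell$, and

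$$
\|X\|_{\infty,1}=\sum_{i=1}^N\max_\ell|X_{i\ell}|.
$$

A subscript $\mathcal T$ keeps the rows in $\mathcal T$ and sets the others to zero. A matrix is *$k$-sparse* if it has at most $k$ nonzero rows. Its *imbalance* is the least $\gamma\in[0,1]$ such that

$$
\min_\ell|X_{i\ell}|\ge(1-\gamma)\max_\ell|X_{i\ell}|\quad\text{for all }i.
$$

For $L=2$ this is the parameter in (1).

Given signals $y^\ell$, we consider

$$
\text{(JBP)}:\quad \min\|X\|_{\infty,1}\quad\text{subject to}\quad\|y^\ell-\Phi^\ell x^\ell\|_2\le\epsilon_\ell,\quad \ell=1,\dots,L.
$$

Put $\epsilon^2=\sum_\ell\epsilon_\ell^2$. The true matrix $X^0$ is always assumed feasible. We call $X^*$ *admissible* if it is feasible and $\|X^*\|_{\infty,1}\le\|X^0\|_{\infty,1}$.

By Lemma 2 of [1], the program analyzed there is (JBP) with an added box constraint $|X_{i\ell}|\le f_0$, which $X^0$ is assumed to satisfy. Minimizers with or without the box are admissible, so our upper bounds cover both versions.

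## IV. Recovery by Joint Basis Pursuit

**Definition 1** ([2]). The constant $\delta_s$ is the least number such that

$$
(1-\delta_s)\|z\|_2^2\le\|\Phi^\ell z\|_2^2\le(1+\delta_s)\|z\|_2^2
$$

for all $\ell$ and all $s$-sparse vectors $z$.

This equals the restricted isometry constant of the block diagonal matrix used in [1].

Fix integers $s>k\ge1$ and write $t=s/k$. For $\delta\in(0,1)$, put

$$
\kappa=\frac{2\delta}{1-\delta},\qquad d=t+\kappa(t-1),\qquad c=\frac1{\sqrt{1-\delta}}+\frac1{\sqrt{1+\delta}},\qquad \rho_L=\frac{\kappa L}{2\sqrt{Ld-1}}.
$$

The threshold will be

$$
\Delta_L(t)=\frac{w}{w+L},\qquad w=t-1+\sqrt{t(t+L-2)}.
\tag{2}
$$

In particular,

$$
\Delta_1(t)=\sqrt{\frac{t-1}t},\qquad \Delta_2(t)=\frac{2t-1}{2t+1}.
$$

Finally, let

$$
t_L=\frac{2L+2\sqrt{2L-1}}{L+2\sqrt{2L-1}}.
$$

Then $t_1=4/3$, $t_2=(1+\sqrt3)/2$, and $4/3\le t_L<2$ for all $L$.

**Lemma 1.**

1. $\rho_L<1$ if and only if $\delta<\Delta_L(t)$.
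2. $d\ge2$ if and only if $\delta\ge2/t-1$.
3. If $t>t_L$, then $2/t-1<\Delta_L(t)$. If also $L\ge2$, then $\Delta_L(t)<\Delta_1(t)$.

*Proof.* The number $w$ is the only positive root of

$$
w^2=2(t-1)w+Lt-1.
\tag{3}
$$

With $v=\kappa L/2$, the inequality $\rho_L<1$ reads $v^2<2(t-1)v+Lt-1$, that is, $v<w$. Since $\delta=v/(v+L)$, part 1 follows. Part 2 follows from $d-2=(t(1+\delta)-2)/(1-\delta)$.

The first claim of part 3 is trivial for $t\ge2$. For $t<2$, take $\delta=2/t-1$. Then $d=2$ and $\kappa=(2-t)/(t-1)$, and $\rho_L<1$ is equivalent to $t>t_L$. For the second claim, take $\delta=\Delta_L(t)$. Then $d\ge2>1+1/L$, which gives $\rho_1<\rho_L=1$. ∎

**Theorem 1.** *Let $\delta>0$ satisfy $\max\{\delta_s,\,2/t-1\}\le\delta<\Delta_L(t)$. Then for every $X^0$, every set $\mathcal T$ of $k$ rows and every admissible $X^*$,*

$$
\|X^*-X^0\|_F^2\le\frac{4\epsilon^2}{1-\delta}+\frac{4L\kappa}{(t-1)(1-\rho_L)^2}\Big(c\,\epsilon+\frac{\|X^0_{\mathcal T^c}\|_{\infty,1}}{\sqrt k}\Big)^2.
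\tag{4}
$$

*In particular, if $t>t_L$ and $\delta_{tk}<\Delta_L(t)$, then every $k$-sparse $X^0$ is the unique solution of (JBP) with $\epsilon=0$.*

The proof is in Appendix A. The imbalance does not appear in (4), and $X^0$ need not be exactly sparse. The next statement, proved in Appendix B, compares (4) with (1).

**Corollary 1.** *In the setting of (1), suppose that the denominator of $C$ is positive. Then (4) holds with $s=M+k$, $\delta=\delta_{M+k}$ and $\mathcal T$ the support of $X^0$. Its right side is at most the right side of (1) evaluated at $\gamma=0$.*

## V. Sharpness and coefficient imbalance

The condition of Theorem 1 cannot be relaxed.

**Theorem 2.** *Let $\epsilon=0$.*

*(a) Let $L=2$, let $k$ be even and let $s>k$. There are dictionaries with $2s$ atoms and $\delta_s=(2s-k)/(2s+k)$, and a $k$-sparse $X^0$ that is not the unique solution of (JBP).*

*(b) Let $L\ge1$, let $t>t_L$ be rational and let $\Delta_L(t)<\delta<1$. There is $\beta>0$ such that, for infinitely many $k$, some dictionaries with $\delta_{tk}\le\delta$ have the following property. For each $\gamma\in[0,1]$ there is a nonzero $k$-sparse $X^0$ of imbalance at most $\gamma$ for which every minimizer satisfies*

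$$
\|X^*-X^0\|_F\ge\beta\gamma\|X^0\|_F.
$$

Above the threshold, a term in $\gamma$ is thus unavoidable. A matching upper bound, without the factor $\sqrt k$ of (1), holds up to the threshold of basis pursuit.

**Theorem 3.** *Let $\delta>0$ satisfy $\delta_s\le\delta<\Delta_1(t)$. If $X^0$ is $k$-sparse with imbalance at most $\gamma$, then every admissible $X^*$ satisfies*

$$
\|X^*-X^0\|_F^2\le\frac{4\epsilon^2}{1-\delta}+\frac{4L\kappa}{(t-1)(1-\rho_1)^2}\Big(c\,\epsilon+\frac\gamma2\|X^0\|_F\Big)^2.
$$

To combine these results, fix $L\ge2$ and a rational $t>t_L$. Let $\mathcal E(\delta,\gamma)$ be the supremum of the noiseless relative error $\|X^*-X^0\|_F/\|X^0\|_F$. The supremum runs over all $k$ with $tk$ an integer, all dictionaries with $\delta_{tk}\le\delta$, all nonzero $k$-sparse $X^0$ of imbalance at most $\gamma$, and all minimizers $X^*$.

**Corollary 2.** *For all $\gamma\in[0,1]$, with implied constants depending only on $L$, $t$ and $\delta$,*

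$$
\mathcal E(\delta,\gamma)\ \begin{cases}=0,&0<\delta<\Delta_L(t),\\ \asymp\gamma,&\Delta_L(t)<\delta<\Delta_1(t),\\ \asymp1,&\Delta_1(t)<\delta<1.\end{cases}
$$

For intensity and depth at order $2k$, the two transitions occur at $3/5$ and $1/\sqrt2$. The proofs are in Appendices C and D.

## VI. Relation to prior art

The closest earlier results fall into two groups: sharp conditions for one signal, and guarantees for mixed norms.

*Sharp conditions for one signal.* Cai and Zhang [3] obtained $\Delta_1(t)$ by writing the tail of a null vector as an average of sparse vectors and comparing two quadratic expressions. A related decomposition is due to Xu and Xu [5]. Ranjan and Vidyasagar [6] derived a robust null space property by this method. Lemma 3 in the Appendix builds on the same method, and its case $\mathcal S=\mathcal T$ is an estimate of this known type.

Combined with the Cauchy–Schwarz inequality, that case gives the JBP null space constant $\sqrt L\rho_1$. For $L=2$, this yields only the condition $\delta_{tk}<\sqrt{(t-1)/(t+1)}$. Our new step is to give the coordinates in $\mathcal T\setminus\mathcal S$ a fractional share of the sparsity budget. We justify it by the pipage rounding technique of Ageev and Sviridenko [7]. Our counterexamples use dictionaries with a one-dimensional kernel, following Davies and Gribonval [8] and [3].

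*Guarantees for mixed norms.* The $\ell_{\infty,1}$ norm was studied for a common dictionary in [9], [10]. Negahban and Wainwright [11] showed that for Gaussian designs it can need more samples than separate Lasso estimates. Sums of row norms cannot improve on the uniform recovery guarantee of basis pursuit [12]. For Euclidean rows, block RIP conditions were introduced in [13] and made sharp in [4].

General regularizers are treated in [14], [15]. The framework of Traonmilin and Gribonval [15], together with the equivalence of the two row norms, gives $\delta_{2k}<1/\sqrt3$ for $L=2$.

No argument that uses only near-isometry on $2k$-sparse matrices can pass $1/\sqrt3$. To see this, let $H$ have $k$ rows $(\nu,0)$ and $\nu k$ rows $(1,1)$, with $\nu\ge\sqrt2$. The two groups of rows have equal cost, so unique recovery fails for any operator that annihilates $H$. A scaled projection onto $H^\perp$ has isometry constant $q/(q+2)$ on $2k$-sparse matrices, where $q=(\nu^2+2)/(2\nu-2)$, by the computation in Appendix C. This constant tends to $1/\sqrt3$ as $\nu\to1+\sqrt3$. Reaching $3/5$ therefore requires using the fact that each modality is measured separately.

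The exact recovery statement of Theorem 1 also holds for every other absolute row norm $\|\cdot\|$, including all weighted $\ell_q$ norms. Indeed, let $H\ne0$ satisfy $\Phi^\ell h^\ell=0$ for all $\ell$, and put $m_\ell=\|h^\ell_{\mathcal T^c}\|_1$. By Lemma 4, columns with $m_\ell=0$ vanish. Divide the other columns by $m_\ell$ and apply Lemma 5. Monotonicity of the norm and the triangle inequality give, for the rows $H_i$,

$$
\sum_{i\in\mathcal T}\|H_i\|\le\rho_L\|(m_1,\dots,m_L)\|<\sum_{i\notin\mathcal T}\|H_i\|.
$$

This is the null space condition for unique recovery.

## VII. Numerical comparison

The table lists the limits on $\delta_{tk}$ for two modalities. The first row is generous to (1), since it sets $\delta_M=0$.

| Condition | $t=3/2$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|
| Needed for (1), which keeps a term in $\gamma$ | none | none | 0.500 | 0.667 |
| Exact recovery by earlier methods (Section VI) | 0.447 | 0.577 | 0.707 | 0.775 |
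| Exact recovery, sharp (Theorem 1) | 1/2 | 3/5 | 5/7 | 7/9 |
| Relative error $O(\gamma)$, sharp (Theorem 3) | 0.577 | 0.707 | 0.816 | 0.866 |

For the error bounds, take the values $k=10$, $M=25$ and $\gamma=0.25$ used in [1], and suppose $\delta_{25}=\delta_{35}=0.2$. The bound on $\|X^*-X^0\|_F$ from (1) exceeds $(2.7+19.8\eta)f_0$. The bound from (4) is at most $5.5\,\eta f_0$.

## VIII. Conclusion

We have found the sharp restricted isometry condition for JBP at all orders $tk$ with $t>t_L$. This range contains every order at which (1) applies. Below the threshold, coefficient imbalance causes no error. Between the threshold and that of basis pursuit, the worst-case relative error is proportional to the imbalance. We have not determined the threshold for $t\le t_L$, nor whether it increases when all modalities share one dictionary.

## Appendix

### A. Proof of Theorem 1

We begin with four lemmas. The symbol $\odot$ denotes the entrywise product.

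**Lemma 2.** *Let $s\ge2$ be an integer. Let $Q$ be a quadratic form with $0\le Q(z)\le p\|z\|_2^2$ for all $s$-sparse $z$. If $\pi\in[0,1]^N$ and $\sum_i\pi_i\le s$, then for all $v$,*

$$
Q(\pi\odot v)\le p\sum_i\pi_iv_i^2.
$$

*Proof.* Let $F(\pi)=Q(\pi\odot v)-p\sum_i\pi_iv_i^2$. Since $Q\ge0$ on 2-sparse vectors, $F$ is convex along every direction with at most two nonzero entries.

If two coordinates of $\pi$ lie in $(0,1)$, vary them in $[0,1]$ with their sum fixed. At one endpoint of this segment $F$ is no smaller, and fewer coordinates are fractional. Repeat until at most one fractional coordinate remains. Move that coordinate to $0$ or $1$ without decreasing $F$. The sum stays at most $s$, because $s$ is an integer.

We end at the indicator of a set of size at most $s$, where $F\le0$. ∎

In the next two lemmas, $\Phi$ is a single dictionary with $\delta_s\le\delta$, and $|\mathcal T|=k$. Put

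$$
p=\frac{2\delta}{1+\delta},\qquad \Psi=\frac{\Phi}{\sqrt{1+\delta}},\qquad Q(z)=\|z\|_2^2-\|\Psi z\|_2^2.
$$

Then $Q$ satisfies the hypothesis of Lemma 2, and

$$
\kappa=\frac p{1-p},\qquad (1-p)(1+\delta)=1-\delta,\qquad s-pk=(1-p)dk.
\tag{5}
$$

**Lemma 3.** *For every $u\in\mathbb R^N$ and every $\mathcal S\subseteq\mathcal T$ of size $j$,*

$$
\|u_{\mathcal S}\|_2\le\frac{\kappa\,\|u_{\mathcal T^c}\|_1}{2\sqrt{dk-j}}+c\,\|\Phi u\|_2.
$$

*Proof.* *Step 1: removing large tail entries.* For a partition of the indices into $\mathcal S,\mathcal R,\mathcal Z$, put

$$
m=\|u_{\mathcal Z}\|_1,\qquad \sigma=s-j-p|\mathcal R|.
$$

Start with $\mathcal R=\mathcal T\setminus\mathcal S$ and $\mathcal Z=\mathcal T^c$. By (5), $\sigma=(1-p)(dk-j)>0$.

Suppose some $i\in\mathcal Z$ has $|u_i|>m/\sigma$. Since $|u_i|\le m$, we have $\sigma>1$. Move $i$ to $\mathcal R$. The new values satisfy $\sigma'=\sigma-p>0$ and $m'<m(\sigma-1)/\sigma\le m\sigma'/\sigma$. Thus neither $m$ nor $m/\sigma$ increases. After finitely many moves, $\|u_{\mathcal Z}\|_\infty\le m/\sigma$ and

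$$
V:=\frac{p^2m^2}{4\sigma}\le\frac{p^2\|u_{\mathcal T^c}\|_1^2}{4(1-p)(dk-j)}.
\tag{6}
$$

*Step 2: sparsifying the tail.* If $m>0$, the vector $(\sigma|u_i|/m)_{i\in\mathcal Z}$ lies in the polytope $\{\pi\in[0,1]^{\mathcal Z}:\sum_i\pi_i=\sigma\}$. It is therefore the mean of a random vertex $\pi$. A vertex has at most one fractional coordinate, hence at most $\lceil\sigma\rceil\le s-j$ nonzero coordinates. If $m=0$, take $\pi=0$.

Define $\xi_i=(m/\sigma)\pi_i\operatorname{sgn}u_i$ on $\mathcal Z$, and $\xi_i=0$ elsewhere. Then $\mathbb E\xi=u_{\mathcal Z}$ and $\|\tfrac p2\xi\|_2^2\le V$.

*Step 3: comparing two vectors.* Let

$$
g_+=u_{\mathcal S}+p\,u_{\mathcal R}+\tfrac p2\xi,\qquad g_-=(1-p)u_{\mathcal S}-\tfrac p2\xi.
$$

The vector $g_-$ is $s$-sparse, so $Q(g_-)\ge0$. To bound $Q(g_+)$, apply Lemma 2 with weights $1$ on $\mathcal S$, $p$ on $\mathcal R$ and $\pi$ on $\mathcal Z$. These weights sum to at most $s$. Take $v_i=u_i$ on $\mathcal S\cup\mathcal R$ and $v_i=\frac{pm}{2\sigma}\operatorname{sgn}u_i$ on $\mathcal Z$. We obtain

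$$
Q(g_+)-Q(g_-)\le p\big(\|u_{\mathcal S}\|_2^2+p\|u_{\mathcal R}\|_2^2+V\big).
\tag{7}
$$

The sum $z=g_++g_-=(2-p)u_{\mathcal S}+p\,u_{\mathcal R}$ is not random, and $\mathbb E(g_+-g_-)=pu$. By bilinearity, the left side of (7) has expectation

$$
p\big((2-p)\|u_{\mathcal S}\|_2^2+p\|u_{\mathcal R}\|_2^2-\langle\Psi u,\Psi z\rangle\big).
$$

The terms in $u_{\mathcal R}$ cancel. With $\alpha=\|u_{\mathcal S}\|_2$, this leaves

$$
(1-p)\alpha^2\le V+\langle\Psi u,\Psi z\rangle.
\tag{8}
$$

*Step 4: the residual.* Let $e=\|\Psi u\|_2$. We have $z=pu+2\,\mathbb Eg_-$, and

$$
\|\Psi g_-\|_2\le\|g_-\|_2\le(1-p)\alpha+\sqrt V.
$$

Hence (8) gives $(1-p)\alpha^2\le V+pe^2+2e\big((1-p)\alpha+\sqrt V\big)$, which rearranges to

$$
(1-p)(\alpha-e)^2\le(\sqrt V+e)^2.
$$

Therefore $\alpha\le\sqrt{V/(1-p)}+\big(1+(1-p)^{-1/2}\big)e$. The claim follows from (5) and (6). ∎

**Lemma 4.** *For every $u\in\mathbb R^N$,*

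$$
\|u\|_2^2\le\frac{\|\Phi u\|_2^2}{1-\delta}+\frac{\kappa\,\|u_{\mathcal T^c}\|_1^2}{s-k}.
$$

*Proof.* Let $\theta=\|u_{\mathcal T^c}\|_1/(s-k)$. If $\theta=0$, the claim is the lower RIP inequality. Otherwise put $\pi_i=1$ on $\mathcal T$ and $\pi_i=\min\{1,|u_i|/\theta\}$ on $\mathcal T^c$, so that $\sum_i\pi_i\le s$. Lemma 2, with $v_i=u_i/\pi_i$ and the convention $0/0=0$, gives

$$
\|u\|_2^2-\|\Psi u\|_2^2\le p\big(\|u\|_2^2+\theta\|u_{\mathcal T^c}\|_1\big).
$$

Rearrange and use (5). ∎

**Lemma 5.** *Suppose $\delta_s\le\delta$ and $d\ge2$. For $H\in\mathbb R^{N\times L}$, put $E^2=\sum_\ell\|\Phi^\ell h^\ell\|_2^2$. Then for $|\mathcal T|=k$,*

$$
\|H_{\mathcal T}\|_{\infty,1}\le\rho_L\max_\ell\|h^\ell_{\mathcal T^c}\|_1+c\sqrt k\,E.
$$

*Proof.* Assign each row in $\mathcal T$ to a column where its magnitude is largest. This partitions $\mathcal T$ into sets $\mathcal S_\ell$ of sizes $j_\ell$. Let $\varphi(x)=\sqrt{x/(1-x)}$ and $x_\ell=j_\ell/(dk)$. By Lemma 3 and the Cauchy–Schwarz inequality,

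$$
\|H_{\mathcal T}\|_{\infty,1}\le\sum_\ell\sqrt{j_\ell}\,\|h^\ell_{\mathcal S_\ell}\|_2\le\frac\kappa2\Big(\sum_\ell\varphi(x_\ell)\Big)\max_\ell\|h^\ell_{\mathcal T^c}\|_1+c\sqrt k\,E.
$$

It remains to maximize $\sum_\ell\varphi(x_\ell)$ over $x_\ell\ge0$ with $\sum_\ell x_\ell=1/d\le1/2$. We have $\varphi'=1/(2\sqrt P)$, where $P(x)=x(1-x)^3$. For $0<\tau<b\le1/4$,

$$
P(b+\tau)-P(b-\tau)=2\tau(1-b)^2(1-4b)+2\tau^3(3-4b)>0.
$$

So $\varphi(b+\tau)+\varphi(b-\tau)$ is strictly decreasing in $\tau\in[0,b]$. Any two of the $x_\ell$ have mean at most $1/4$, so a maximizer has equal coordinates. The maximum is $L\varphi(1/(Ld))=L/\sqrt{Ld-1}$. ∎

*Proof of Theorem 1.* Let $H=X^*-X^0$ and $m=\|H_{\mathcal T^c}\|_{\infty,1}$. Feasibility gives $E\le2\epsilon$, and $\|h^\ell_{\mathcal T^c}\|_1\le m$ for each $\ell$. Summing Lemma 4 over the columns gives

$$
\|H\|_F^2\le\frac{4\epsilon^2}{1-\delta}+\frac{L\kappa\,m^2}{(t-1)k}.
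\tag{9}
$$

Since $\|X^0+H\|_{\infty,1}\le\|X^0\|_{\infty,1}$, the triangle inequality gives

$$
m\le\|H_{\mathcal T}\|_{\infty,1}+2\|X^0_{\mathcal T^c}\|_{\infty,1}.
$$

By Lemma 1, $d\ge2$ and $\rho_L<1$. Lemma 5 then yields

$$
(1-\rho_L)m\le2c\sqrt k\,\epsilon+2\|X^0_{\mathcal T^c}\|_{\infty,1}.
$$

Substituting in (9) proves (4). For the last assertion, part 3 of Lemma 1 shows that a suitable $\delta$ exists. ∎

### B. Proof of Corollary 1

Let $\delta=\delta_{M+k}$ and

$$
r^2=\frac{k(1+\delta_M)}{M(1-\delta)}.
$$

The hypothesis says $r<1$. Hence $M>k$ and $t=1+M/k>2$.

For each dictionary $\Phi$, apply Lemma 2 at order $M$ to the two forms $\delta_M\|z\|_2^2\pm(\|\Phi z\|_2^2-\|z\|_2^2)$. Use $p=2\delta_M$, $v=2z$, and weights $1/2$ on the support of a $2M$-sparse $z$. This gives the known inequality $\delta_{2M}\le3\delta_M$. Thus $\delta_M\ge\delta/3$, and

$$
\frac1{(1-\delta)(t-1)}\le\frac{3r^2}{3+\delta}.
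$$

We also have $2d-1\ge2(1+\kappa)(t-1)$, $c^2\le4/(1-\delta^2)$ and $8\delta\le(1+\delta)(3+\delta)$. It follows that

$$
\rho_2^2\le\frac{6\delta^2r^2}{(1+\delta)(3+\delta)}\le\frac34r^2,\qquad
\frac{4\delta c^2}{t-1}\le\frac{48\,\delta r^2}{(1+\delta)(3+\delta)}\le6r^2.
$$

In particular $\rho_2<1$, so (4) holds (by a limit if $\delta=0$). With $\epsilon^2=2\eta^2f_0^2$, its right side is

$$
\frac{8\eta^2f_0^2}{1-\delta}\Big[1+\frac{4\delta c^2}{(t-1)(1-\rho_2)^2}\Big]
\le\frac{8\eta^2f_0^2}{(1-\delta)(1-r)^2}\big[(1-r)^2+6\psi^2\big],
\qquad \psi=\frac{r(1-r)}{1-\frac{\sqrt3}2r}.
$$

Clearly $\psi\le r$. Also $\psi\le4-2\sqrt3$, since this is equivalent to $(r+1-\sqrt3)^2\ge0$. The last bracket is therefore at most $7/4$ for $r\le1/2$, and at most $\frac14+6(4-2\sqrt3)^2<2$ for $r\ge1/2$. So the right side of (4) is at most

$$
\frac{16\eta^2f_0^2}{(1-\delta)(1-r)^2},
$$

which equals $C^2f_0^2$ at $\gamma=0$. ∎

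### C. Proof of Theorem 2

Choose $a\ge1$ and $\nu>t-1$, and take $k$ such that $k/L$, $\nu k$ and $s=tk$ are integers. Let $N=(1+\nu)k$. Split $\mathcal T=\{1,\dots,k\}$ into equal parts $\mathcal S_1,\dots,\mathcal S_L$. Let $h^\ell$ equal $a$ on $\mathcal S_\ell$ and $1$ elsewhere. The matrix $H$ with these columns satisfies

$$
\|H_{\mathcal T}\|_{\infty,1}=ak,\qquad \|H_{\mathcal T^c}\|_{\infty,1}=\nu k.
$$

The energy of the $s$ largest entries of $h^\ell$, divided by the energy of the others, is

$$
q=\frac{t+(a^2-1)/L}{1+\nu-t}.
$$

Put $\bar\delta=q/(q+2)$. Let $\Phi^\ell$ be $\sqrt{1+\bar\delta}$ times an $(N-1)\times N$ matrix whose rows form an orthonormal basis of $(h^\ell)^\perp$. Then

$$
\|\Phi^\ell z\|_2^2=(1+\bar\delta)\Big(\|z\|_2^2-\frac{\langle z,h^\ell\rangle^2}{\|h^\ell\|_2^2}\Big).
$$

On $s$-sparse unit vectors this is at most $1+\bar\delta$, and its minimum is $(1+\bar\delta)/(1+q)=1-\bar\delta$. Hence $\delta_s=\bar\delta$. At $a=\nu=w$, equation (3) gives $q=2w/L$, so $\bar\delta=\Delta_L(t)$.

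*(a)* For $L=2$, take $a=\nu=w=2t-1$. Then $\nu k=2s-k$ is an integer and $N=2s$. The distinct matrices $X^0=H_{\mathcal T}$ and $-H_{\mathcal T^c}$ have the same data and the same cost.

*(b)* Since $t>4/3$, we have $w>\max\{1,t-1\}$. By continuity, we can choose a rational $\nu$ and a number $a>\nu$, both close to $w$, with $\bar\delta\le\delta$. Infinitely many $k$ meet the integrality requirements.

Let column $\ell$ of $X^0$ equal $1$ on $\mathcal S_\ell$, $1-\gamma$ on $\mathcal T\setminus\mathcal S_\ell$, and $0$ elsewhere. Then $\|X^0\|_{\infty,1}=k$. Put $\mu=\gamma/(a+1)$. The matrix $X^0-\mu H$ is feasible. Since $|1-\gamma-\mu|\le1-\gamma+\mu=1-\mu a$, its cost is $k-\mu(a-\nu)k$. Every minimizer therefore satisfies

$$
\sqrt k\,\|X^*-X^0\|_F\ge\|X^0\|_{\infty,1}-\|X^*_{\mathcal T}\|_{\infty,1}\ge\mu(a-\nu)k.
$$

As $\|X^0\|_F\le\sqrt{Lk}$, the claim holds with $\beta=(a-\nu)/\big((a+1)\sqrt L\big)$. ∎

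The examples in (b) also meet the normalization of [1]. By symmetry, all signals have the same norm $f_0\ge\sqrt{(1-\delta)k/L}$. The entries of $X^0$ and $X^0-\mu H$ have magnitude at most $1$. For large $k$, the proof is thus unaffected by the box constraint.

### D. Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Let $\mathcal T$ be a set of $k$ rows containing the support of $X^0$. Put $H=X^*-X^0$ and $m=\|H_{\mathcal T^c}\|_{\infty,1}$. Admissibility gives

$$
m\le\|X^0\|_{\infty,1}-\|X^*_{\mathcal T}\|_{\infty,1}.
\tag{10}
$$

Using only the first column of $X^*$, we get

$$
\|X^*_{\mathcal T}\|_{\infty,1}\ge(1-\gamma)\|X^0\|_{\infty,1}-\|h^1_{\mathcal T}\|_1.
$$

Lemma 3 with $\mathcal S=\mathcal T$ gives $\|h^1_{\mathcal T}\|_1\le\rho_1m+2c\sqrt k\,\epsilon$. Since $\|X^0\|_{\infty,1}\le\sqrt k\|X^0\|_F$, we conclude that

$$
(1-\rho_1)m\le\sqrt k\,\big(2c\,\epsilon+\gamma\|X^0\|_F\big).
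$$

Here $\rho_1<1$ by Lemma 1. Substitute in (9), which requires only $\delta_s\le\delta<1$. ∎

*Proof of Corollary 2.* The first case follows from Theorem 1, and the second from Theorems 2(b) and 3. In the third case, (9) and (10) give $\mathcal E(\delta,\gamma)\le\sqrt{L\kappa/(t-1)}$.

For the matching lower bound, apply Theorem 2(b) with one modality and $\gamma=1$. Copy its dictionary and its coefficient vector into all $L$ modalities. The resulting $X^0$ has imbalance $0$. Repeating a basis pursuit minimizer in every column gives a feasible matrix, so the optimal JBP cost is at most the optimal basis pursuit cost. Each column of a JBP minimizer has $\ell_1$ norm at most that cost, so it is itself a basis pursuit minimizer. Hence $\|X^*-X^0\|_F\ge\beta\|X^0\|_F$. ∎
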